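# The Total Variation of the Modified Erdelyi Method and Levels in Arrangements of Lines

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

An iteration for a few eigenvalues of a large symmetric matrix $A$ is usually monitored through its residuals. In [17], J. S. Vandergraft combined the residuals of a subspace $H$ into one number, the *variation*
$$V_A(H)=\|(I-P)AP\|_F ,$$
where $P$ is the orthogonal projection onto $H$. He also modified a method of Erdelyi [6] so that, from a single vector $Y_0$, it produces the subspaces
$$H_k=\operatorname{span}(A^kY_0,A^{k+1}Y_0,\dots,A^{k+p-1}Y_0).$$
If $A$ is tridiagonal and unreduced and $Y_0$ is the first coordinate vector, then $V_A(H_k)$ is the modulus of the $p$-th off-diagonal entry after $k$ unshifted QR steps.

Theorem 4.2 of [17] gives the eventual geometric rate of decrease of $V_A(H_k)$. Before that rate takes effect, however, the iteration may approach and leave many invariant subspaces, for a time which depends on $Y_0$ and can be arbitrarily long. We ask how much variation can accumulate over the whole run. Throughout, $A$ is an $n\times n$ positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, $p<n$, and
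$$T_p=\frac1{\lambda_1}\sum_{k=0}^\infty V_A(H_k). \tag{1.1}$$
(For indefinite matrices the sum may diverge.) At most $T_p/\tau$ of the subspaces can have variation greater than $\tau\lambda_1$.

For $p=1$, the sum is at most the length of a spherical curve. By a formula of Edelman and Kostlan [5], this length counts the real zeros of a random exponential sum. Descartes' rule then gives $O(n)$, and Jindal, Pandey, Shukla and Zisopoulos [11] obtained $O(\sqrt n)$ for equal coefficients. We know of no published estimate of (1.1) for general $p$.

Started from an arbitrary subspace, the iteration $H_{k+1}=AH_k$ can accumulate a total of order $p(n-p)$. We show that Erdelyi's starting subspaces accumulate much less. For every positive definite $A$ and every $Y_0$,
$$T_p\le Cn\sqrt p,\qquad T_1+\dots+T_{n-1}\le Cn^2, \tag{1.2}$$
where $C$ is an absolute constant. The second estimate has the optimal order. If $d$ is the least distance between distinct numbers among $0,\lambda_1,\dots,\lambda_n$, then also
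$$T_p\le C_\varepsilon\, n\,p^{1/3+\varepsilon}\log^2(n\lambda_1/d). \tag{1.3}$$
For the first $N$ terms of (1.1), the logarithm may be replaced by $\log(nN\lambda_1/\lambda_n)$, so that no separation of the eigenvalues is needed.

The exponent $1/3$ comes from Dey's theorem [4] on levels in arrangements of straight lines. Gu [9] has announced a nearly linear bound for these levels; we take its statement from [10]. If that result is granted, then $1/3$ can be replaced by $0$, and the worst-case estimate is optimal for $p\le n/2$ apart from $p^\varepsilon$ and the logarithms. Nothing else in this paper depends on [9].

Straight lines enter because the QR algorithm is a form of the Toda lattice [15], whose particles move uniformly except for shifts at collisions [14]. Aggarwal [1] has justified this description for random matrices in thermal equilibrium. For arbitrary data the difficulty is that collisions need not be separate events, and the shifts may exceed the distances between particles.

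In Section 2, we replace collisions by nonnegative weights which satisfy two exact identities. Section 3 shows that these weights control $T_p$, and proves (1.2). The reduction to straight lines is carried out in Section 4, and lower bounds are given in Section 5.

## Section 2. Exchanges Between Eigenvectors

The iteration stays in the smallest invariant subspace containing $Y_0$. If $p$ is at least the dimension of this subspace, all variations vanish. Restriction to it does not increase $n$, $\lambda_1$, $\lambda_1/\lambda_n$ or $\lambda_1/d$. We may therefore assume that $A$ is diagonal, that
$$1=\lambda_1>\dots>\lambda_n>0,$$
and that no component $Y_0(a)$ is zero. We write $\ell_a=\log\lambda_a$. The letter $C$ denotes constants whose values may change.

It is convenient to divide each step in two. For an integer $j$ and $0\le r\le n$, let
$$K_r^j=A^{j/2}\operatorname{span}(Y_0,AY_0,\dots,A^{r-1}Y_0),$$
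so that $H_k=K_p^{2k}$. Let $P_r^j$ be the projection onto $K_r^j$, with diagonal entries $P_r^j(a)$. For $r\ge1$, let $q_r^j$ be a unit vector in $K_r^j$ orthogonal to $K_{r-1}^j$, and define $\gamma_r^j>0$ by requiring that
$$\hat q_r^j=(\gamma_r^j)^{1/2}A^{-1/2}q_r^j$$
be a unit vector.

A given component of $q_r^j$ vanishes only for $Y_0$ in a proper algebraic set, as one sees by concentrating $Y_0$ on $r-1$ other coordinates. The partial sums of (1.1) are continuous in $Y_0$. Hence we may assume that none of these components vanishes.

**Lemma 2.1.** $P_r^{j-1}=P_{r-1}^{j+1}+\hat q_r^j(\hat q_r^j)^T$.

*Proof:* The space $K_{r-1}^{j+1}$ has codimension one in $K_r^{j-1}$. The vector $\hat q_r^j$ lies in $A^{-1/2}K_r^j=K_r^{j-1}$ and is orthogonal to $A^{1/2}K_{r-1}^j=K_{r-1}^{j+1}$. ∎

**Definition 2.1.** Let $w_r^j(a)$ and $\hat w_r^j(a)$ be the squares of the $a$-th components of $q_r^j$ and $\hat q_r^j$. The *exchange* between the indices $a$ and $c$ is
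$$m_r^j(a,c)=w_r^j(a)\hat w_r^j(c)-\hat w_r^j(a)w_r^j(c)=\Bigl(1-\frac{\lambda_c}{\lambda_a}\Bigr)w_r^j(a)\hat w_r^j(c). \tag{2.1}$$
The *total exchange* at position $r$ is $M_r=\sum_{j\ge0}\sum_{a<c}m_r^j(a,c)$.

The exchanges with $a<c$ are nonnegative, and for fixed $r$ and $j$ their sum is at most $1$. Also
$$\sum_c m_r^j(a,c)=w_r^j(a)-\hat w_r^j(a). \tag{2.2}$$
The first identity limits the exchange across a point of the real axis.

**Lemma 2.2.** Let $F_r^j(\xi)=\sum_{\lambda_a>\xi}\bigl(P_r^j(a)+P_{r-1}^{j+1}(a)\bigr)$. Then $0\le F_r^j(\xi)\le2r$, and
$$F_r^j(\xi)-F_r^{j-1}(\xi)=\sum_{\lambda_a>\xi\ge\lambda_c}m_r^j(a,c).$$

*Proof:* By Lemma 2.1, the left side is $\sum_{\lambda_a>\xi}(w_r^j(a)-\hat w_r^j(a))$. Apply (2.2) and the antisymmetry of $m_r^j$. ∎

The second identity corresponds to the fact that two lines cross only once. Its proof uses an interaction functional of the kind introduced by Glimm [7].

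**Lemma 2.3.** For $a<c$, $\ \sum_j\sum_{r=1}^n m_r^j(a,c)\le2$.

*Proof:* The number
$$Q^j=\sum_{s<r}w_s^{j+1}(a)\,w_r^j(c)+\sum_{s\le r}w_s^j(a)\,w_r^{j+1}(c)$$
lies in $[0,2]$. By Lemma 2.1, the first sum of $Q^j$ minus the second sum of $Q^{j-1}$ is
$$\sum_r w_r^j(c)\bigl(P_{r-1}^{j+1}(a)-P_r^{j-1}(a)\bigr)=-\sum_r \hat w_r^j(a)w_r^j(c).$$
The second sum of $Q^j$ minus the first sum of $Q^{j-1}$ is
$$\sum_s w_s^j(a)\bigl(P_s^{j-1}(c)-P_{s-1}^{j+1}(c)\bigr)=\sum_s w_s^j(a)\hat w_s^j(c).$$
Thus $Q^j-Q^{j-1}=\sum_r m_r^j(a,c)$, and the sum over $j$ telescopes. ∎

## Section 3. An Estimate Independent of the Spectrum

Near an invariant subspace the variation is of first order in the error, while the exchanges are of second order. They therefore cannot be compared step by step. Their sums, however, can be compared.

**Lemma 3.1.** $T_p\le C(1+M_p+M_{p+1})$.

*Proof:* Write $v^j=q_p^j$ and $u^j=q_{p+1}^j$. By Lemma 2.1, the orthogonal complement of $K_{p-1}^{j+1}$ in $K_{p+1}^{j-1}$ has the two orthonormal bases $(\hat v^j,u^{j-1})$ and $(v^{j+1},\hat u^j)$. Hence $K_p^{j-1}$ and $K_p^{j+1}$ have a single nonzero principal angle $\theta_j<\pi/2$, and
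$$s_j=\sin\theta_j=|(\hat u^j)^T\hat v^j|.$$
Since $AH_k=H_{k+1}$ and $\|A\|=1$, we have $V_A(H_k)\le s_{2k+1}$. Put
$$D_j=\|w_p^j-\hat w_p^j\|_1+\|w_{p+1}^j-\hat w_{p+1}^j\|_1 .$$
By (2.2), $\sum_{j\ge0}D_j\le2(M_p+M_{p+1})$. It remains to show that $\sum s_j\le C(1+\sum D_j)$.

We need three relations. First, the two bases give
$$\|w_p^{j+1}-w_p^j\|_1\le D_j+2s_j,\qquad \|w_{p+1}^{j-1}-w_{p+1}^j\|_1\le D_j+2s_j. \tag{3.1}$$
Secondly, $v^{j+1}\cos\theta_j=\pm\hat v^j\pm s_j\hat u^j$ and $u^{j-1}\cos\theta_j=\pm\hat u^j\pm s_j\hat v^j$. Evaluating $(u^j)^TA^{1/2}v^{j+1}$ from the first formula at $j$, and from the second at $j+1$, we obtain
$$\gamma_{p+1}^j\tan^2\theta_j=\gamma_p^{j+1}\tan^2\theta_{j+1}. \tag{3.2}$$
Thirdly, omit the index $j$ and let $\mu=\max(\gamma_p,\gamma_{p+1})$. Since $u^Tv=0$,
$$s^2=\gamma_p\gamma_{p+1}\bigl(u^T(A^{-1}-\mu^{-1}I)v\bigr)^2\le\prod_{r=p}^{p+1}\ \sum_a w_r(a)\Bigl|\frac{\gamma_r}{\lambda_a}-\frac{\gamma_r}\mu\Bigr| .$$
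The factor with index $r$ is at most $D+1-\gamma_r/\mu$. Therefore
$$s_j^2\le D_j\Bigl(D_j+\min\bigl(1,|\log(\gamma_{p+1}^j/\gamma_p^j)|\bigr)\Bigr). \tag{3.3}$$

Now let $J$ be a finite interval of integers with $\sum_J(D_j+s_j)\le1/8$. We claim that
$$\sum_J(D_j+s_j)\le C\Bigl(\sum_JD_j\Bigr)^{1/2}. \tag{3.4}$$
For $r=p,p+1$, the weights $\min_{j\in J}w_r^j(a)$ have sum at least $1/2$, by (3.1). Let $1/\bar\gamma_r$ be the mean of $1/\lambda_a$ with these weights. For $j\in J$,
$$|1-\gamma_r^j/\bar\gamma_r|\le2\sum_aw_r^j(a)\,|1-\gamma_r^j/\lambda_a|\le2D_j ,$$
and so $|\log(\gamma_r^j/\bar\gamma_r)|\le3D_j$.

Let $\Delta=\log(\bar\gamma_{p+1}/\bar\gamma_p)$ and $\delta=\min(1,|\Delta|)$. By (3.2), the sequence $s_j$ agrees on $J$, up to an absolute factor, with a geometric sequence of ratio $e^{\Delta/2}$. A fixed fraction of its sum therefore comes from at most $2/\delta$ terms at one end of $J$ (all the terms if $\delta=0$). By (3.3), $s_j\le3D_j+(\delta D_j)^{1/2}$. Cauchy's inequality, applied to these terms, proves (3.4).

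By (3.3) and $D_j\le4$, the estimate (3.4) also holds for any single index. Divide the nonnegative integers successively into shortest intervals with $\sum(D_j+s_j)\ge1/8$. Apply (3.4) to the last index of such an interval, and separately to the others. It follows that $\sum D_j$ over the interval is at least a positive absolute constant, while $\sum s_j\le9/8$. A final incomplete interval contributes at most $1/8$. ∎

We can now use a counting argument familiar from the bounds of Lovász [12] and Welzl [18] for planar point sets.

**Theorem 3.1.** For every positive definite $A$, every $Y_0$, and every set $\mathcal P\subset\{1,\dots,n-1\}$,
$$\sum_{p\in\mathcal P}T_p\le Cn\Bigl(\sum_{p\in\mathcal P}p\Bigr)^{1/2}.$$
In particular, (1.2) holds.

*Proof:* Let $r$ range over $\mathcal P\cup(\mathcal P+1)$, and put $h=(\sum r)^{1/2}$. There are at most $nh$ pairs with $0<c-a\le h$. By Lemma 2.3, they contribute at most $2nh$ to $\sum M_r$. Summing Lemma 2.2 over the gaps of the spectrum gives
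$$\sum_j\sum_{a<c}(c-a)\,m_r^j(a,c)\le2rn .$$
The other pairs therefore contribute at most $2n\sum r/h=2nh$. The theorem follows from Lemma 3.1. ∎

## Section 4. Estimates from Arrangements of Lines

In an arrangement of nonvertical lines in general position, the *level* of a vertex is the number of lines strictly above it.

**Definition 4.1.** A number $\beta\in(1,2)$ is *admissible* if, for all $1\le h\le\nu$, any $h$ consecutive levels in any such arrangement of $\nu$ lines contain $O(h^2(\nu/h)^\beta)$ vertices.

Dey [4] proved that $h$ consecutive levels contain $O(\nu^{4/3}h^{2/3})$ vertices. Thus $4/3$ is admissible.

We fix an admissible $\beta$, on which constants may now depend. We also fix $r$ and omit it from the notation. Put
$$\eta=d/n\le1/4,\qquad L=\log(1/\eta),\qquad z_a=\lambda_a+i\eta .$$
Let $J_j$ be the tridiagonal matrix of $A$ in the basis $q_1^j,\dots,q_n^j$. Deleting its $r$-th row and column leaves a leading and a trailing block. Let $\varphi_j$ and $\psi_j$ be their characteristic polynomials, and let $\omega$ be that of $A$. The Lanczos recurrence and Cramer's rule give
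$$w^j(a)=\frac{Y_0(a)^2\lambda_a^j\varphi_j(\lambda_a)^2}{t_j},\qquad g(z):=\sum_a\frac{w^j(a)}{z-\lambda_a}=\frac{\varphi_j(z)\psi_j(z)}{\omega(z)}, \tag{4.1}$$
where $t_j$ is a normalizing constant. The residues are positive, so $\varphi_j\psi_j$ has exactly one zero in each gap of the spectrum.

**Definition 4.2.** The *height* of the index $a$ at time $j$ is
$$E_a(j)=\log\bigl(Y_0(a)^2\lambda_a^j|\varphi_j(z_a)|^2/t_j\bigr).$$
The index is *high* if $E_a(j)>10L$, *low* if $E_a(j)<-10L$, and *near* otherwise.

For an interval $X$ of indices, let $\xi_-=\min_X\lambda_a-d/2$ and $\xi_+=\max_X\lambda_a+d/2$.

**Lemma 4.1.** (a) The number of zeros of $\varphi_j$ in $(\xi_-,\xi_+]$ is at least the number of high indices in $X$. It exceeds this by at most one more than the number of near indices in $X$.

(b) The exchanges $m^j(a,c)$, $a<c$, for which $a$ or $c$ is not near at time $j$ have total at most $C$.

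*Proof:* Let
$$\rho_1=\Bigl|\frac{\varphi_j(\lambda_a)}{\varphi_j(z_a)}\Bigr|,\qquad \rho_2=\Bigl|\frac{\psi_j(\lambda_a)}{\psi_j(z_a)}\Bigr|,\qquad \Gamma=\Bigl|\frac{g(z_a)\omega(z_a)}{\omega'(\lambda_a)}\Bigr| .$$
Then $\rho_1,\rho_2\le1$. Since $\eta/2\le|g(z_a)|\le1/\eta$ and $\eta\le|\omega(z_a)/\omega'(\lambda_a)|\le2\eta$, we have $\eta^2/2\le\Gamma\le2$. By (4.1),
$$w^j(a)=e^{E_a(j)}\rho_1^2=\rho_1\rho_2\Gamma . \tag{4.2}$$

Hence $\rho_1\le2\eta^{10}$ if $a$ is high, and $\rho_2\le2\eta^8$ if $a$ is low. If the polynomial in question had no zero within $d/3$ of $\lambda_a$, its ratio would be at least $(1+9/n^2)^{-n/2}>e^{-3}$. Each high index therefore has its own zero of $\varphi_j$, and each low index its own zero of $\psi_j$. The product has at most $|X|+1$ zeros in $(\xi_-,\xi_+]$. This proves (a).

Formula (4.2) also gives $w^j(a)\le4e^{-|E_a(j)|}$. Since $\hat w^j(c)\le w^j(c)/d$, an exchange of the kind in (b) is at most
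$$16\,d^{-1}\eta^5\,e^{-|E_a(j)-E_c(j)|/2}.$$
Up to an error $O(nL)$, the difference $E_a(j)-E_c(j)$ is a linear function of $j$ with slope $\ell_a-\ell_c\ge d$. The sum over $j$ and all pairs is therefore at most $Cn^3Ld^{-2}\eta^5\le C$. ∎

Let $Z^j(\xi)$ be the number of zeros of $\varphi_j$ greater than $\xi$.

**Lemma 4.2.** $|F^j(\xi)-2Z^j(\xi)|\le CL$ for all $j$ and $\xi$.

*Proof:* The matrix $B$ of $A^{1/2}$ from the basis $q^j$ to the basis $q^{j+1}$ is upper bidiagonal, and $J_j=B^TB$, $J_{j+1}=BB^T$. If $B_0$ is its leading block of order $r-1$, the leading blocks of $J_j$ and $J_{j+1}$ are $B_0^TB_0$ and a rank-one modification of $B_0B_0^T$. Hence $|Z^{j+1}-Z^j|\le1$, and it suffices to prove
$$\Bigl|\sum_{\lambda_a>\xi}P_{r-1}^j(a)-Z^j(\xi)\Bigr|\le CL. \tag{4.3}$$

We may assume $r>1$ and $\lambda_n\le\xi<1$, since otherwise the left side is zero. Let $J'$ be obtained from $J_j$ by replacing the entries $(r-1,r)$ and $(r,r-1)$ with zero. It has at most two eigenvalues in each gap. At a cost of $O(1)$ in (4.3), we can move $\xi$ within its gap to distance at least $d/6$ from both spectra.

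The resolvents of $J_j$ and $J'$ at $\xi+it$ differ by a matrix of rank at most two and norm at most $\min(12/d,\,2/|t|,\,t^{-2})$. Integrating over real $t$, we find that their spectral projections for $(\xi,\infty)$ differ by at most $CL$ in trace norm. Summing the first $r-1$ diagonal entries gives (4.3). ∎

The heights are not linear in $j$. On any part of the iteration, however, their deviation from straight lines can be bounded in terms of the size of that part.

**Definition 4.3.** A *box* $(X,S)$ consists of an interval $X$ of indices and a finite set $S$ of times. Its *active set* $U$ consists of the indices in $X$ which are neither high throughout $S$ nor low throughout $S$. Let
$$G_X^j=F^j(\xi_-)+F^j(\xi_+)+\frac1L\int_{[0,1]\setminus[\xi_-,\xi_+]}\frac{F^j(\xi)\,d\xi}{\min_{a\in X}|\xi-\lambda_a|}.$$
The *size* of the box is $|U|+G_X^{j_1}-G_X^{j_0}$, where $j_0=\min S$ and $j_1=\max S$.

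By Lemma 2.2, $F^j$ and $G_X^j$ are nondecreasing in $j$.

**Lemma 4.3.** Suppose that $(X,S)$ has size at most $\nu$, where $\nu\ge L$. Then:

(a) $F^{j_1}(\xi)-F^{j_0}(\xi)\le C\nu$ for $\xi_-\le\xi\le\xi_+$.

(b) $G_{X'}^{j_1}-G_{X'}^{j_0}\le C\nu$ for every interval $X'\subset X$.

(c) There are lines $y_a$ of slope $\ell_a$, numbers $y_j^*$, and a number $W$ with $10L\le W\le C\nu L$, such that
$$|E_a(j)-(y_a(j)-y_j^*)|\le W\qquad(a\in X,\ j\in S).$$

*Proof:* Since $F^j$ is constant on each gap, it suffices in (a) to take $\xi=\lambda_a-d/2$ with $a\in X$. By Lemma 4.1(a), the number $Z^j(\xi)-Z^j(\xi_+)$ varies by at most $|U|+1$ over $S$. Lemma 4.2 and the definition of size now give (a).

For (b), use (a) on $[\xi_-,\xi_+]$. Outside this interval the weight in the integral for $X'$ is at most that for $X$.

For (c), take $y_a(t)=E_a(j_0)+(t-j_0)\ell_a$ and $y_j^*=\log(t_j/t_{j_0})$. The error is
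$$2\Bigl|\log\Bigl|\frac{\varphi_j(z_a)}{\varphi_{j_0}(z_a)}\Bigr|\Bigr|\le2\int_0^1\frac{|Z^j(\xi)-Z^{j_0}(\xi)|}{|\xi-z_a|}\,d\xi\le\int_0^1\frac{F^{j_1}(\xi)-F^{j_0}(\xi)+CL}{|\xi-z_a|}\,d\xi .$$
By (a) and the definition of size, this is at most $C\nu L$. ∎

Now fix $\sigma>0$. Let $M(X,S)$ be the sum of $m^j(a,c)$ over all $j\in S$ and all $a,c\in X$ which are near at time $j$ and satisfy
$$\sigma\le\ell_a-\ell_c<2\sigma .$$
Let $f(\nu)$ be the supremum of $M(X,S)$ over boxes of size at most $\nu$. Near indices are active, so Lemma 2.3 gives $f(\nu)\le\nu^2$.

We improve this by dividing a box into smaller ones, as in the cell decompositions of [2]. Each smaller box then receives its own, more accurate, set of lines.

**Lemma 4.4.** If $1\le R\le R'$ and $\nu\ge R'L$, then
$$f(\nu)\le CR^\beta f(C\nu/R)+CRR'f(C\nu/R')+CRR'\nu L ,$$
where $C\ge1$ depends only on $\beta$.

*Proof:* Take a box of size at most $\nu$ and the lines $y_a$, $a\in U$, of Lemma 4.3. After a slight increase of $W$ we may assume that they are in general position. For $j\in S$ let
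$$B_j=\{a\in U:\ |y_a(j)-y_j^*|\le2W\}.$$
An index in $U\setminus B_j$ is high if $y_a(j)>y_j^*$ and low otherwise. Put $\delta=\nu/R\ge L$. Call $j$ *sparse* if $|B_j|\le\delta$, and *dense* otherwise.

*Sparse times.* By Lemmas 4.1(a) and 4.2, the number of lines above $(j,y_j^*)$ at a sparse time is
$$\text{constant}+\tfrac12F^j(\xi_-)-\tfrac12F^j(\xi_+)+O(\delta).$$
We cancel the two variable terms by adding $O(\nu)$ steep lines. For each integer passed by $\frac12F^j(\xi_-)$ between $j_0$ and $j_1$, add a line which descends through the arrangement during the step in question. For each integer passed by $\frac12F^j(\xi_+)$, add an ascending line. Make them so steep that, at times in $S$, each lies above or below all the original lines and the points $y_j^*\pm2W$. We keep general position, with distinct noninteger abscissae for the vertices.

Call the number of lines above a given line its *rank*. There are now integers $p_0$ and $h$, with $\delta\le h\le C\delta$, having the following property. At every sparse time, an active index of rank less than $p_0-h$ is high, and one of rank greater than $p_0+h$ is low.

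Since $\beta$ is admissible, the band of levels from $p_0-2h$ to $p_0+2h$ contains $O(h^2R^\beta)$ vertices. Divide the time axis into $O(R^\beta)$ intervals, each containing at most $h^2$ of them.

Consider a line whose rank comes within $h$ of $p_0$ during one such interval. Either its rank is in the band at the beginning of the interval, or it passes through at least $h$ of these vertices. There are thus at most $4h+1+2h$ such lines. Every other index is high at all sparse times of the interval, or low at all of them.

With $O(R)$ further divisions, $G_X^j$ increases by at most $\delta$ on each piece. The sparse times therefore contribute at most $CR^\beta f(C\delta)$.

*Dense times.* For $s\in U$ let $S_s=\{j\in S: s\in B_j\}$. Each dense time lies in more than $\delta$ of these sets, and there are at most $\nu$ sets. Hence the dense times contribute at most $R\max_sM(X,S_s)$.

Fix $s$, and let
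$$X^+=\{a\in X:\ell_a\ge\ell_s+\sigma\},\qquad X^-=\{a\in X:\ell_a\le\ell_s-\sigma\}.$$
Consider a pair counted in $M(X,S_s)$ which is contained in neither set. It is separated by the boundary of $X^+$, by the boundary of $X^-$, or by $\lambda_s$. By Lemmas 2.2 and 4.3(a), all such pairs contribute at most $C\nu$.

For $a\in U\cap X^+$, the interval $I_a=\{t:|y_a(t)-y_s(t)|\le4W\}$ has length at most $8W/\sigma$. At times in $S_s$, the index $a$ is low before $I_a$ and high after it.

Put $\delta'=\nu/R'$. At most $R'(8W/\sigma+1)$ integers lie in more than $\delta'$ of the intervals $I_a$. By (2.1), each time contributes at most $\min(1,2\sigma)$. These times therefore contribute at most $CR'\nu L$.

Divide the remaining times of $S_s$ into $O(R')$ consecutive groups. By Lemma 4.3(b), this can be done so that, from the first time of a group to its last, $G_{X^+}^j$ increases by at most $\delta'$ and at most $\delta'$ new intervals $I_a$ begin. At most $2\delta'$ indices of $X^+$ are active for a group, so its box has size at most $3\delta'$.

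The set $X^-$ is treated in the same way. Thus
$$M(X,S_s)\le CR'f(3\nu/R')+CR'\nu L ,$$
and the lemma follows. ∎

**Theorem 4.1.** Let $\beta$ be admissible and $\varepsilon>0$. For every positive definite $A$ and every $Y_0$,
$$T_p\le C_{\beta,\varepsilon}\,n\,p^{\beta-1+\varepsilon}\log^2(n\lambda_1/d).$$
In particular, (1.3) holds.

*Proof:* Let $\alpha=\beta+\varepsilon$, and let $C$ be the constant of Lemma 4.4. Choose first $R\ge2C$, and then $R'\ge R$, so that
$$C^{1+\alpha}R^{-\varepsilon}\le\tfrac13,\qquad C^{1+\alpha}R\,(R')^{1-\alpha}\le\tfrac13 .$$
We claim that $f(\nu)\le3CRR'L\nu^\alpha$ for $\nu\ge1$. For $\nu<R'L$ this follows from $f(\nu)\le\nu^2$. For larger $\nu$ it follows from Lemma 4.4 by induction, since both arguments of $f$ on the right lie in $[1,\nu/2]$.

Divide the indices into at most $2n/r$ intervals of length at most $r$. By Lemma 2.2, the exchanges between different intervals total at most $4n$. By the same lemma, each interval, with any finite set of times, forms a box of size $O(r)$.

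The differences $\ell_a-\ell_c$ lie between $d$ and $\log(1/d)$, so $O(L)$ values of $\sigma$ cover all pairs. With Lemma 4.1(b), this gives
$$M_r\le Cn+CL\,\frac nr\,f(Cr)\le C_{\beta,\varepsilon}L^2nr^{\alpha-1}.$$
Apply Lemma 3.1. ∎

For a given number of steps, the dependence on $d$ can be removed by separating the eigenvalues. We use the following estimate of Minami [13], in the form given in [8]. Let $J$ be a real symmetric matrix of order $n$, and let $D$ be diagonal with independent entries uniform on $[0,\tau]$. Then a given interval of length $x$ contains two eigenvalues of $J+D$ with probability at most $C(nx/\tau)^2$.

**Theorem 4.2.** Let $\beta$ be admissible and $\varepsilon>0$. For every positive definite $A$, every $Y_0$ and every $N\ge1$,
$$\sum_{k=0}^{N-1}V_A(H_k)\le C_{\beta,\varepsilon}\,\lambda_1\,n\,p^{\beta-1+\varepsilon}\log^2(nN\lambda_1/\lambda_n).$$

*Proof:* We may replace $A$ by its tridiagonal form $J=B^TB$, and $Y_0$ by the first coordinate vector. Here $B$ is upper bidiagonal with positive entries. Let $b_p$ be the $p$-th off-diagonal entry of $J$, and let $\Delta_r$ be the leading principal minor of order $r$ of $J^{2k}$. The QR factorization of $J^k$ gives
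$$V_J(H_k)=b_p\,(\Delta_{p-1}\Delta_{p+1})^{1/2}/\Delta_p . \tag{4.4}$$
By the Cauchy–Binet formula, $\Delta_r$ is a polynomial of degree $4kr$ in the entries of $B$, with nonnegative coefficients. (For the stability of QR in such coordinates, compare [3].)

Take $\tau=\lambda_n/(nN)$, and cover $[0,2]$ by overlapping intervals. Minami's estimate then provides a diagonal $D$, with $0\le D\le\tau I$, for which all gaps of $\tilde J=J+D$ exceed $\tau^2/(Cn^2)$. Moreover,
$$J\le\tilde J\le\Bigl(1+\frac1{nN}\Bigr)J .$$
The squared diagonal entries of $B$ are Schur complements of $J$, which are monotone, and the $b_r$ are unchanged. Every entry of $B$ therefore changes by a factor $1+O(1/(nN))$. For $k<N$, the quantity (4.4) changes by at most an absolute factor. Theorem 4.1, applied to $\tilde J$, completes the proof. ∎

Finally, we record the consequence of the result announced in [9].

**Corollary 4.1.** Suppose that $\nu$ points in general position in the plane have at most $\nu^{1+o(1)}$ halving lines. Then Theorems 4.1 and 4.2 hold with $p^\varepsilon$ in place of $p^{\beta-1+\varepsilon}$.

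*Proof:* We show that $1+2\varepsilon$ is admissible for all small $\varepsilon>0$. By duality, after adding lines far above or below, each level of an arrangement of $\nu$ lines has $O(\nu^{1+\varepsilon})$ vertices. Let $h$ consecutive levels contain $v$ vertices, and put $R=\nu/h$. If $\nu\le R^2$, then $v=O(h\nu^{1+\varepsilon})=O(h^2R^{1+2\varepsilon})$.

Otherwise, retain each line independently with probability $\rho=R^2/\nu$. Suppose that a given one of the $v$ vertices survives. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ only $O(R^2)$ lines are retained and the new level of the vertex lies in a fixed set of $O(R)$ integers. Hence $\rho^2v=O(R^{3+2\varepsilon})$, and again $v=O(h^2R^{1+2\varepsilon})$. ∎

## Section 5. Lower Bounds

If $P$ and $P'$ project onto $H$ and $AH$, then
$$V_A(H)\ge\lambda_n\|(I-P)P'\|_F=\lambda_n\|P'-P\|_F/\sqrt2 .$$
Each passage from one coordinate subspace to another therefore adds at least $\lambda_n$ to the sum of the variations. This gives the following examples.

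**Theorem 5.1.** Let $A$ have distinct eigenvalues in $[\frac12,1]$. Then
$$\sup_{Y_0}T_p\ge\frac{n-p}2,\qquad \sup_{Y_0}\sum_{p=1}^{n-1}T_p\ge\frac{n(n-1)}4 .$$

*Proof:* Take lines $c_a+t\ell_a$ in general position, with all crossings at $t>0$, and put $Y_0(a)=e^{\mu c_a}$. The minor of the defining basis of $H_k$ on a set of $p$ rows is a fixed Vandermonde determinant times the product of $e^{\mu c_a+k\ell_a}$ over these rows.

Let $k=\lfloor\mu t\rfloor$, where $t\ge0$ is not a crossing, and let $\mu\to\infty$. Then $H_k$ tends to the coordinate subspace given by the $p$ highest lines at $t$. Hence $\sup T_p$ is at least half the number of vertices of level $p-1$.

Summed over $p$, the number of vertices is $n(n-1)/2$. For a single $p$, place the $p-1$ steepest lines above the crossings of the others, and make the others tangent to a parabola. This gives $n-p$ vertices of level $p-1$. ∎

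The eigenvalues here may be equally spaced, in which case the logarithm in Theorem 4.1 is $O(\log n)$. If the slopes are chosen freely, the same proof and the point sets of Tóth [16] give $T_p\ge n\,e^{\Omega(\sqrt{\log p})}$ for large $p\le n/2$. A bound linear in $n$ alone is therefore impossible.

The special form of $H_0$ is essential to our estimates. To see this, let $A$ be as in Theorem 5.1, let $X_a$ be the coordinate vectors, and start instead from the span of
$$\sum_{s=0}^{n-p}e^{\mu c_{is}}X_{i+s},\qquad i=1,\dots,p,$$
where
$$c_{is}-c_{i,s-1}=(\ell_{i+s-1}-\ell_{i+s})\bigl(i(n-p)-s+\tfrac12\bigr).$$
After $\mu t$ steps, with $t$ an integer and $\mu$ large, the dominant term of the $i$-th vector is the one whose $s$ is nearest to $i(n-p)-t$. The iteration thus passes close to $p(n-p)+1$ different coordinate subspaces, and the total variation is at least $\frac12p(n-p)-o(1)$.

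We do not know whether the logarithms in Theorem 4.1 can be removed. For an unrestricted spectrum and infinitely many steps, Theorem 3.1 is the best estimate we have.

## References

1. A. Aggarwal, Asymptotic Scattering Relation for the Toda Lattice, arXiv:2503.08018.
2. K. L. Clarkson, H. Edelsbrunner, L. J. Guibas, M. Sharir and E. Welzl, Combinatorial Complexity Bounds for Arrangements of Curves and Spheres, Discrete Comput. Geom. 5 (1990), 99–160.
3. P. Deift, J. Demmel, L.-C. Li and C. Tomei, The Bidiagonal Singular Value Decomposition and Hamiltonian Mechanics, SIAM J. Numer. Anal. 28 (1991), 1463–1516.
4. T. K. Dey, Improved Bounds for Planar k-Sets and Related Problems, Discrete Comput. Geom. 19 (1998), 373–382.
5. A. Edelman and E. Kostlan, How Many Zeros of a Random Polynomial Are Real?, Bull. Amer. Math. Soc. 32 (1995), 1–37.
6. I. Erdelyi, An Iterative Least-Square Algorithm Suitable for Computing Partial Eigensystems, SIAM J. Numer. Anal. Ser. B 2 (1965), 421–436.
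7. J. Glimm, Solutions in the Large for Nonlinear Hyperbolic Systems of Equations, Comm. Pure Appl. Math. 18 (1965), 697–715.
8. G. M. Graf and A. Vaghi, A Remark on the Estimate of a Determinant by Minami, Lett. Math. Phys. 79 (2007), 17–22.
9. Q. Gu, Planar k-Sets and Halving Lines: The Exponent Is One, preprint, Hexagon 2612.02442, 2026.
10. A. F. Holmsen and D. Lee, A Polynomial Lower Bound for Halving Pseudolines, arXiv:2612.34200.
11. G. Jindal, A. Pandey, H. Shukla and C. Zisopoulos, How Many Zeros of a Random Sparse Polynomial Are Real?, arXiv:1911.02540.
12. L. Lovász, On the Number of Halving Lines, Ann. Univ. Sci. Budapest. Eötvös Sect. Math. 14 (1971), 107–108.
13. N. Minami, Local Fluctuation of the Spectrum of a Multidimensional Anderson Tight Binding Model, Comm. Math. Phys. 177 (1996), 709–725.
14. J. Moser, Finitely Many Mass Points on the Line under the Influence of an Exponential Potential: An Integrable System, Lecture Notes in Physics 38, Springer, 1975, 467–497.
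15. W. W. Symes, The QR Algorithm and Scattering for the Finite Nonperiodic Toda Lattice, Physica D 4 (1982), 275–280.
16. G. Tóth, Point Sets with Many k-Sets, Discrete Comput. Geom. 26 (2001), 187–194.
17. J. S. Vandergraft, Generalized Rayleigh Methods with Applications to Finding Eigenvalues of Large Matrices, Technical Report 70-105, Computer Science Center, University of Maryland, 1970.
18. E. Welzl, More on k-Sets of Finite Sets in the Plane, Discrete Comput. Geom. 1 (1986), 95–100.
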